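# A Poisson Sample Count Does Not Force Exponential Steps: Step-Law Ambiguity for a Location-Unaware Mobile Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A location-unaware mobile sensor samples a path of unit length at the points of an unknown renewal process. Each trial reveals the number $M$ of samples, so unlimited trials reveal the distribution of $M$. We ask: *does this distribution determine the distribution of the sensor's steps?* The answer is negative for every step density that is smooth and positive on its support $(0,b)$, has bounded variation away from the origin, and behaves, with its derivatives, like a power $x^{\gamma-1}$ at the origin. Each such density shares its count distribution exactly with other densities that are smooth on $(0,b)$, and their mean and variance can be prescribed within a small neighborhood. On the other hand, the count does determine the density on $(0,1]$ among densities bounded there by a multiple of $x^{\gamma-1}$. In particular, a Poisson count forces exponential steps on $(0,1]$ if the step density is bounded, but not if it is only known to be smooth on $(0,\infty)$.

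## 1 Introduction

Pai and Kumar [2019] learn the distribution of a spatial field from a sensor that traverses a fixed path $N$ times without knowing where it is. The sampling locations form a renewal process whose step law is unknown. The spread of this law causes a bias that remains as $N\to\infty$, so it is natural to try to learn the step law too. One piece of information about it is available in every field: the number $M$ of samples that fit on the path. This leads to our question: *can the sensor learn its step law from the distribution of $M$?*

Steps longer than the path are invisible, so only the law on $(0,1]$ is at issue. If the steps are bounded away from zero, then $M$ takes finitely many values and little can be expected. The interesting case is that of exponential, Rayleigh or uniform steps. There $M$ is unbounded, and its distribution imposes infinitely many constraints, much as in a moment problem on a bounded interval.

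We prove two results.

1. Let $f$ be a regular step density, meaning smooth with power-law behavior at the origin as defined in Section 2. Then another density, smooth on the same open interval, gives exactly the same distribution of $M$. It can be almost disjoint from $f$ on $(0,1]$. Finitely many of its moments can be kept equal to those of $f$, or shifted by prescribed small amounts.

2. If $f$ is of order $x^{\gamma-1}$ at the origin and $O(x^{\gamma-1})$ on $(0,1]$, then every other density that is $O(x^{\gamma-1})$ on $(0,1]$ and has the same count distribution agrees with $f$ there.

Both results concern exact identifiability, that is, the limit $N=\infty$.

*State of the art:* The sensing model is due to Kumar [2017]. Pai [2023] improved the distribution-learning error to $\mathcal O(n^{-1/2}+N^{-1/2})$ at sampling rate $n$. These works leave the step law unestimated. Nonparametric estimators of a step law usually observe event times, as in Gill and Keiding [2010]. Count models such as those of Winkelmann [1995] and McShane et al. [2008] use only $M$, but assume a parametric family. The asymptotics of Eveson [2005] show that, for a density $x^{\gamma-1}g(x)$ with $g(0)>0$ and $g$ differentiable at $0$, the tail of $M$ reveals $\gamma$, $g(0)$ and $g'(0)$. The closest linear problem asks when the convolution powers of a function span $L^1(0,1)$; see Ginsberg and Newman [1970] and Potts [2012]. We have not found either result above in this literature.

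The construction borrows three classical ideas: exponential tilting (Bahadur and Ranga Rao [1960]), the sawtooth correction for lattice sums (Esseen [1945]), and adding oscillations in ever finer stages (Nash [1954]). The new ingredient is an oscillation that adjusts each probability $\mathbb P(M\ge k)$ separately.

## 2 Sensing model and step density properties

The path is $[0,1]$. The steps $\theta_1,\theta_2,\ldots$ are independent and positive with density $f$. Put $S_k=\theta_1+\dots+\theta_k$, and let $M$ be the number of $k\ge1$ with $S_k\le1$. The distribution of $M$ is given by

$$p_k(f):=\mathbb P(M\ge k)=\int_0^1 f^{*k}(x)\,dx,\qquad k\ge1 .$$

The analysis of Pai and Kumar [2019] also assumes

$$0<\theta\le\lambda/n,\qquad \mathbb E\theta=1/n. \tag{1}$$

We do not require (1), but the construction can preserve it.

Call a probability density $f$ *regular* if, for some $0<b\le\infty$ and $\gamma>0$:

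- $f$ is positive and $C^\infty$ on $(0,b)$, and zero elsewhere;
- $f$ has bounded variation on $[u,\infty)$ for every $u>0$;
- near the origin, $f(x)\ge cx^{\gamma-1}$ for some $c>0$, and $|f^{(l)}(x)|\le C_lx^{\gamma-1-l}$ for every $l\ge0$.

Exponential, gamma, Weibull, Rayleigh and uniform densities are regular, as are their truncations to $(0,b)$.

Let $\mathcal I=\{k\ge1:kb>1\}$. For $k\notin\mathcal I$, every probability density on $(0,b)$ has $p_k=1$.

## 3 Identifiability of the step law from sample counts

The first theorem allows a little more than matching the count distribution: the tail probabilities may also be perturbed independently of one another.

**Theorem 1.** *Let $f$ be regular, $\eta>0$ and $J\ge1$. There are $\varepsilon>0$ and $B<\infty$ with the following property. Suppose $|d_l|\le\varepsilon$ for $1\le l\le J$, and $|e_k|\le\varepsilon k^{-B}$ for $k\in\mathcal I$. Then there is a probability density $\tilde f$ on $(0,b)$, positive and $C^\infty$ there and equal to $f$ outside a bounded set, such that*

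1. *$p_k(\tilde f)=(1+e_k)\,p_k(f)$ for every $k\in\mathcal I$;*
2. *$\int x^l(\tilde f-f)\,dx=d_l$ for $1\le l\le J$;*
3. *$\int_0^1\min(f,\tilde f)\,dx\le\eta$.*

*When all $e_k=0$, the count $M$ has the same distribution under $f$ and $\tilde f$.*

The idea is to concentrate the steps near a slightly shifted fine lattice. The position of $S_k$ modulo the lattice then reveals $k$, so a small change in one residue class acts mainly on one $p_k$. Each lattice controls a finite block of indices. Its effect on later indices is corrected by finer lattices placed closer to the origin.

*Proof.* Put $\alpha=1+3/\gamma$. We choose three large integers in the order $H,\Lambda,K_1$, with $H\ge4\alpha$ and $\Lambda\ge H+20$. The letter $\kappa$ denotes exponents that depend only on $\gamma$. Other constants may depend on $f,\eta,J,H,\Lambda$, but not on $K_1$ or on the variables $j,k,t$ below. A bound written with $O_A$ holds for every $A$, with a constant that also depends on $A$.

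**Tilting.** Let $L(r)=\int e^{-rx}f(x)\,dx$, so that $L(r)\asymp r^{-\gamma}$ for $r\ge1$. If $\theta$ has density $e^{-rx}f(x)/L(r)$, then the density of $r\theta$ is at most $C(u^{\gamma-1}+u^\gamma)e^{-u}$. Its mean, variance and third moment are therefore of order one. For large $k$, choose $r_k\asymp k$ so that the tilted mean of $\theta$ is $1/k$. For the remaining $k$, put $r_k=1$.

For integrable $g$ on $(0,\infty)$, define

$$g^{[k]}(x)=\frac{e^{-r_kx}g(x)}{L(r_k)},\qquad P_k(g)=\int_0^1e^{-r_k(1-x)}\,(g^{[k]})^{*k}(x)\,dx .$$

Then $P_k(g)=e^{-r_k}L(r_k)^{-k}p_k(g)$, so it suffices to prescribe $P_k$.

Under $f^{[k]}$, the Berry–Esseen theorem gives $\mathbb P(1-C/k\le S_k\le1)\ge ck^{-1/2}$ for a suitable $C$ and all large $k$. Hence

$$ck^{-1/2}\le P_k(f)\le1\qquad(k\ge1). \tag{2}$$

If $g^{[k]}$ and $\tilde g^{[k]}$ have $L^1$ norms at most $1+C/k$, telescoping gives

$$|P_k(g)-P_k(\tilde g)|\le Ck\,\|(g-\tilde g)^{[k]}\|_1 . \tag{3}$$

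**The oscillation.** The following lemma is proved in Appendix A. Write $\hat v_m=\int_0^1v(x)e^{-2\pi imx}dx$.

**Lemma 1.** *For large $K$ and $t\in[-1,1]^K$, there is a smooth $1$-periodic function $v$, affine in $t$, with*

$$\int_0^1v=1,\qquad v\ge-CK^{-2},\qquad \int_0^1|v|\le1+CK^{-4},\qquad \|v^{(l)}\|_\infty\le C_lK^{8(l+1)} .$$

*Outside an arc of length $2K^{-8}$ we have $|v|\le CK^{-2}$. For $1\le k\le K$,*

$$\beta_k(v):=\sum_{m\ne0}\frac{(-1)^m\hat v_m^{\,k}}{2\pi im}=kK^{-6}t_k+O(k^2K^{-8}). \tag{4}$$

**The stages.** Fix $b_1<b_1'<b$ such that $kb_1>1$ for all $k\in\mathcal I$ and $\int_{\min(b_1,1)}^1f\le\eta/2$. Put $K_0=1$ and, for $j\ge1$,

$$K_{j+1}=K_j^\Lambda,\qquad h_j=(K_j^H+\tfrac12)^{-1},\qquad a_j=K_j^{-\alpha},\qquad b_{j+1}=K_j^{-1/2}.$$

Define $q_j$ by

$$h_j(1-q_j)^{K_j}=h_{j+1}K_{j+1}^{-7}. \tag{5}$$

Thus $q_j\asymp K_j^{-1}\log K_j$.

Take smooth cutoffs $0\le\chi_j\le1$, equal to $1$ on $[2a_j,b_j]$, with $|\chi_j^{(l)}|\le C_la_j^{-l}$. The support of $\chi_1$ lies in $[a_1,b_1']$. For $j\ge2$, the support of $\chi_j$ lies in $[a_j,2b_j]$.

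Split $\mathcal I$ into the blocks $\mathcal I_1=\mathcal I\cap[1,K_1]$ and $\mathcal I_j=\mathcal I\cap(K_{j-1},K_j]$ for $j\ge2$. Given $t\in[-1,1]^{\mathcal I}$, let $v_j$ come from Lemma 1 with $K=K_j$, using the coordinates $t_k$ for $k\in\mathcal I_j$ and zero for all other $k\le K_j$. The function $\rho_j=q_j+(1-q_j)v_j$ has mean one and is at least $1/K_j$. Starting from $f_0=f$, set

$$g_j=\chi_jf_{j-1},\qquad f_j(x)=f_{j-1}(x)+g_j(x)\big(\rho_j(x/h_j)-1\big),$$

and write

$$W_{j,k}=(g_j^{[k]})^{*k}(1),\qquad D_{j,k}=P_k(f_j)-P_k(f_{j-1}).$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *For all $j,k\ge1$, $0<u\le1$ and $0\le l\le J$,*

$$K_j^{-2}f\le f_j\le K_j^{12}f,\quad \|f_j^{[k]}\|_1\le1+k^{-2},\quad \int_0^uf_j\le Cu^\gamma,\quad \int x^l(f_j-f_{j-1})=O_A(K_j^{-A}). \tag{6}$$

*If $k\le K_j$, then*

$$D_{j,k}=h_j(1-q_j)^k\big[W_{j,k}\,\beta_k(v_j)+O(K_j^{-10})\big]+O_A(K_j^{-A}). \tag{7}$$

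*If $k>K_j$, then*

$$|D_{j,k}|\le CK_j^\kappa\,h_{j+1}K_{j+1}^{-7}\,e^{-q_j(k-K_j)/2}+O_A(k^{-A}). \tag{8}$$

**Lemma 3.** *We always have $0\le W_{j,k}\le C(kK_{j-1})^\kappa$. If $k\in\mathcal I_j$, then $kW_{j,k}\ge cK_{j-1}^{-2}$.*

Only finitely many stages act on any interval $[u,\infty)$. By (6), $f_j$ therefore converges in $L^1$, uniformly in $t$. The limit $f_\infty$ is smooth and positive on $(0,b)$. As an element of $L^1$, it depends continuously on $t$ in the product topology.

**Each coordinate controls one probability.** For $k\in\mathcal I_j$, put

$$R_k=h_j(1-q_j)^kK_j^{-6}\,kW_{j,k}.$$

Lemma 3 and (5) give

$$R_k\ge cK_{j-1}^{-2}K_j^{-6}h_j(1-q_j)^k\ge K_j^{-7}h_{j+1}K_{j+1}^{-7}\ge(K_1+k)^{-B}, \tag{9}$$

where $B=(H+8)\Lambda^2$. The last step uses $K_{j+1}\le(K_1+k)^{\Lambda^2}$.

We claim that, as $K_1\to\infty$, uniformly in $k$ and $t$,

$$P_k(f_\infty)-P_k(f)=\sum_{i\ge1}D_{i,k}=R_k\,(t_k+o(1)). \tag{10}$$

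The $O_A$ terms in (7) and (8) sum to $O_A((K_1+k)^{-A})$, which is $o(R_k)$ by (9). The other terms are as follows.

- *Stage $j$.* By (4), (7) and Lemma 3, it contributes $R_k\big(t_k+O(K_j^{-1})\big)$.

- *Stages $i>j$.* The $k$-th coordinate used in $v_i$ is zero, so the contribution is at most $Ch_iK_i^{-8}K_{i-1}^\kappa$. By (9), the sum over $i>j$ is at most $CK_j^{\kappa+7}K_{j+1}^{-1}R_k$.

- *Stage $j-1$.* Since $4q_j\le q_{j-1}$ and $q_jK_{j-1}\le1$, we have $(1-q_j)^k\ge c\,e^{-q_{j-1}(k-K_{j-1})/2}$. By (8) and (9), the contribution is at most $CK_{j-1}^{\kappa+2}K_j^{-1}R_k$.

- *Stages $i\le j-2$.* Here $k>K_i^4$, so the exponential in (8) is at most $e^{-\sqrt k}$. These terms sum to $O_A(k^{-A})$, which is $o(R_k)$ because $k>K_1$.

Taking $\Lambda$ larger than the exponents $\kappa+8$ proves (10).

**Moments.** Fix smooth functions $\zeta_0,\dots,\zeta_J$ with compact support in $(0,b_1)$, such that $\int x^l\zeta_{l'}$ is $1$ for $l=l'$ and $0$ otherwise. Put $\varepsilon=K_1^{-B-1}$, $d_0=0$, and

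$$\tilde f=f_\infty+\sum_{l=0}^J\Big(d_l-\int x^l(f_\infty-f)\Big)\zeta_l .$$

By (6), the coefficients are $O(\varepsilon)$. On the supports of the $\zeta_l$ we have $f_\infty=f_1\ge K_1^{-2}f$. Hence $\tilde f$ is a positive probability density, and assertion 2 holds.

By (3), this correction changes $P_k$ by at most $C\varepsilon k^{\gamma+1}e^{-ck}=o(R_k)$. Also $e_kP_k(f)=o(R_k)$.

**Fixed point.** Define

$$\Phi_k(t)=\frac{P_k(\tilde f)-(1+e_k)P_k(f)}{R_k},\qquad k\in\mathcal I .$$

Each $\Phi_k$ is continuous, and $|\Phi_k(t)-t_k|\le1$ once $K_1$ is large. So $t\mapsto t-\Phi(t)$ maps the compact convex set $[-1,1]^{\mathcal I}$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. There $\Phi=0$, which is assertion 1.

Finally, on $[2b_2,b_1]$ we have $\tilde f=f\rho_1(x/h_1)+O(\varepsilon)$. Outside a fraction $2K_1^{-8}$ of each period, $\rho_1\le2q_1$. Thus $\min(f,\tilde f)$ has integral $o(1)$ over this interval. Since $b_2\to0$ as $K_1\to\infty$, the choice of $b_1$ gives assertion 3. $\square$

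The density just constructed has tall, narrow peaks near the origin. The next theorem shows that some unboundedness of this kind is necessary.

**Theorem 2.** *Let $\gamma>0$. Let $f$ and $\tilde f$ be step densities that are at most $Cx^{\gamma-1}$ on $(0,1]$, and suppose $f(x)\ge cx^{\gamma-1}$ near the origin. If $M$ has the same distribution under both, then $f=\tilde f$ almost everywhere on $(0,1]$.*

*Proof.* Restrict both densities to $(0,1]$, which changes no $p_k$. For $0\le\tau\le1$, let $L_\tau$ be the Laplace transform of $g_\tau=(1-\tau)f+\tau\tilde f$. Then $L_0(r)\asymp r^{-\gamma}$.

**First comparison.** Let $i\in\{0,1\}$, and suppose $L_i(r)\ge cr^{-\gamma}$. Under the $r$-tilt of $g_i$, the density of $r\theta$ is at most $Cu^{\gamma-1}e^{-u}$. So $\theta$ has mean $m\asymp1/r$ and variance $O(r^{-2})$. Take $k=\lfloor(1-r^{-1/3})/m\rfloor\asymp r$. For large $r$, Chebyshev's inequality places $S_k$ in $[1-3r^{-1/3},1]$ with tilted probability at least $1/2$. Therefore

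$$\tfrac12L_i(r)^ke^{r-3r^{2/3}}\le p_k\le e^rL_{1-i}(r)^k .$$

Applying this first with $i=0$, and then with $i=1$, gives $L_1(r)/L_0(r)\to1$.

**A strip with one root.** Uniformly in $\tau$, we now have $|L_\tau'(r)|\asymp r^{-\gamma-1}$, and $|L_\tau''(z)|\le Cr^{-\gamma-2}$ for $\Re z\ge r/2$. Fix a small $c_0>0$ so that $|L_\tau'(z)/L_\tau'(r)-1|\le1/2$ on the disc $|z-r|\le c_0r$. Put $w=1/L_0(r)$. The equation $wL_\tau(z)=1$ has exactly one root $z_\tau$ in this disc. It is real, $z_\tau=r+o(r)$, and $z_0=r$.

A probability density bounded by $Cu^{\gamma-1}e^{-u}$ gives uniformly small mass to a periodic set that has bounded period and fills a small fraction of each period. Hence there is $c_2>0$ with

$$|L_\tau(\xi+iy)|\le(1-c_2)L_\tau(\xi)\qquad\text{for } |\xi-r|\le c_0r,\ |y|\ge c_0r/2 .$$

Choose $c_1<c_0/2$ sufficiently small. Then $z_\tau$ is the only zero of $1-wL_\tau$ in the strip $|\Re z-r|\le c_1r$. On both boundary lines $|1-wL_\tau|\ge c$, and on the right one $|wL_\tau|\le1-c$.

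**Moving the support.** Let $\Delta(x)=\int_0^x(\tilde f-f)$. It vanishes for $x\ge1$, because the two values of $p_1$ agree. Its Laplace transform is $\hat\Delta(z)=(L_1(z)-L_0(z))/z$. Suppose $\Delta\not\equiv0$, and let $a<1$ be the left endpoint of its support. Then $|\hat\Delta(z)|\le e^{-a\Re z}$ for $\Re z\ge0$.

Differentiating $p_{k+1}(g_\tau)$ in $\tau$ gives $\int_0^1(\Delta*g_\tau^{*k})(1)\,d\tau=0$ for every $k\ge1$. By the Hausdorff–Young inequality, there is a fixed integer $k_*$ such that $|L_\tau|^{k_*}$ has bounded integral on vertical lines in the right half-plane. Laplace inversion, summed over $k\ge k_*$ with weights $w^k$, gives

$$0=\int_0^1\frac1{2\pi i}\int_{\Re z=(1+c_1)r}\frac{e^z\hat\Delta(z)\,(wL_\tau(z))^{k_*}}{1-wL_\tau(z)}\,dz\,d\tau .$$

Move the line to $\Re z=(1-c_1)r$. The horizontal pieces vanish by the Riemann–Lebesgue lemma. The residue at $z_\tau$ is

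$$\frac{e^{z_\tau}\hat\Delta(z_\tau)}{-wL_\tau'(z_\tau)}=\frac1w\,\frac{e^{z_\tau}}{z_\tau}\,\frac{dz_\tau}{d\tau}.$$

It follows that

$$\Big|\int_r^{z_1}\frac{e^z}z\,dz\Big|\le r^Ce^{(1-a)(1-c_1)r}.$$

Since $|L_1(r)-L_0(r)|=|L_1(r)-L_1(z_1)|\le|r-z_1|$, we obtain

$$|\hat\Delta(r)|\le e^{-(a+c_1(1-a))r+o(r)}.$$

If an integrable function on $(0,1)$ has Laplace transform $O(e^{-a'r})$ as the real variable $r\to\infty$, then it vanishes almost everywhere on $(0,a')$; see Simon [1999], Appendix 2. We may take $a'>a$, which contradicts the definition of $a$. $\square$

## 4 Consequences for specific step laws

*Exponential steps.* Take $f(x)=ne^{-nx}$. Theorem 1 gives a density that is smooth and positive on $(0,\infty)$, differs from $f$ on $(0,1]$, and makes $M$ exactly Poisson with mean $n$. By Theorem 2, no density bounded on $(0,1]$ can differ from $f$ there and give this count.

*Rayleigh steps.* The step law simulated by Pai and Kumar [2019] is regular with $\gamma=2$. Its count distribution identifies it on $(0,1]$ among densities that are $O(x)$ there, but not among all densities smooth on $(0,\infty)$.

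*Bounded steps.* Let $n\ge2$, and let $f$ be uniform on $(0,2/n)$, so that no step is longer than the path. Apply Theorem 1 with $J=2$, $d_1=0$, $d_2\ne0$ and all $e_k=0$. Both densities satisfy (1) with $\lambda=2$. They have the same count distribution and different variances.

Now suppose the field does not vary along the path, is independent of the walk, and is read at fixed times. The entire record of a trial then has the same distribution under both step laws. Hence no estimator of the step variance is consistent as $N\to\infty$ over all fields and all step laws satisfying (1) with $\lambda\ge2$.

## 5 Conclusions

For regular step densities, the distribution of the sample count does not identify the step law, even among densities smooth on the same open interval. A bound by a multiple of $x^{\gamma-1}$ restores identifiability on $(0,1]$.

The ambiguity comes from fine oscillations, and the moment shifts that we obtain are very small. The results give no finite-$N$ rates. They also do not say that the field's distribution is unlearnable, or that a spatially varying field cannot help to calibrate the sensor. It remains open how far apart, in Kolmogorov distance on $(0,1]$, two step laws with a given common count distribution can be.

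## Appendix A: Proof of Lemma 1

All convolutions in this appendix are on $\mathbb R/\mathbb Z$. Let $\omega$ be a fixed even smooth probability density, rescaled to have support in $[-K^{-8},K^{-8}]$. Fix a smooth $\phi$ supported in $(-\frac12,\frac12)$ with $\phi(0)=1$. For $0\le x<1$, put

$$T(x)=K^{-4}\cos2\pi x+K^{-6}\sum_{l=1}^Kt_l\,\phi\big(K^4(x-\tfrac12)+l\big),$$

and define, with $\delta_x$ the point mass at $x$,

$$v=\omega*\delta_{K^{-4}}*(\delta_0+T').$$

The bumps in $T$ have disjoint supports. Hence $\|T'\|_\infty\le CK^{-2}$, $\|T'\|_1\le CK^{-4}$ and $\int T=O(K^{-9})$. These bounds give all the assertions except (4).

Let $\mathrm{saw}(x)=\frac12-x$ on $(0,1)$. It has mean zero, its other Fourier coefficients are $1/(2\pi im)$, and $\mathrm{saw}*T'=T-\int T$. With $x_k=\frac12-kK^{-4}$,

$$\beta_k(v)=(\mathrm{saw}*v^{*k})(\tfrac12)=\sum_{l=0}^k\binom kl\big(\omega^{*k}*\mathrm{saw}*(T')^{*l}\big)(x_k).$$

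The density $\omega^{*k}$ is even and supported within $kK^{-8}$ of zero. The sawtooth is linear near $x_k$, so the term $l=0$ equals $kK^{-4}$. The term $l=1$ equals

$$kT(x_k)+O(k^2K^{-9})=-kK^{-4}+kK^{-6}t_k+O(k^2K^{-9}).$$

The remaining terms total at most $\sum_{l\ge2}\binom kl(CK^{-4})^l=O(k^2K^{-8})$. Adding these gives (4). $\square$

## Appendix B: Proof of Lemma 2

The function $f_j$ is $f$ times the factors $1+\chi_i(x)(\rho_i(x/h_i)-1)$ for $i\le j$. The $i$-th factor lies between $K_i^{-1}$ and $K_i^9$. This gives the first assertion of (6).

The $l$-th derivative of that factor is at most $C_lK_i^{8+(H+8)l}$. Since $\Lambda\ge H+20$, the Leibniz rule bounds the $l$-th derivative of the product over $i<j$ by $C_lK_j^{l+1}$. Therefore

$$\|g_j^{(l)}\|_\infty\le C_lK_j^{\kappa+\alpha l}. \tag{11}$$

Drop the index $j$ from $K,h,q,\rho,v,g$. Write $\sigma=f_j-f_{j-1}$, $r=r_k$ and $y_m=2\pi m/h$. By Lemma 1,

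$$\sum_m|\hat\rho_m|\le CK^{16},\qquad |\hat\rho_m|\le(1-q)(1+CK^{-4})\quad(m\ne0).$$

**Smallness at low frequencies.** If $k>K^{2\alpha}$, then $\sigma$ vanishes below $a_j\ge k^{-1/2}$. Hence

$$\|\sigma^{[k]}\|_1\le Ck^\kappa e^{-c\sqrt k}. \tag{12}$$

If $k\le K^{2\alpha}$, let $\psi(y)=\int e^{-iyx}g^{[k]}(x)\,dx$. By (11),

$$|\psi(y)|\le C_lK^\kappa(1+|y|K^{-2\alpha})^{-l}\qquad\text{for every } l.$$

So $\int(1+|y|)|\psi(y)|\,dy\le CK^\kappa$. Since $H\ge4\alpha$, both the supremum and the integral of $|\psi|$ over $|y|\ge\pi/h$ are $O_A(K^{-A})$.

The Fourier transform of $\sigma^{[k]}$ is

$$\Sigma(y)=\sum_{m\ne0}\hat\rho_m\,\psi(y-y_m).$$

In particular, $\int\sigma^{[k]}=\Sigma(0)=O_A(K^{-A})$. Together with (12), this gives $\int\sigma^{[k]}=O_A((K+k)^{-A})$ for every $k$. Summing over the stages proves the second assertion of (6).

The third assertion follows from the second by choosing $k$ with $r_k\asymp1/u$. The fourth follows from the same Fourier argument, applied to $x^lg(x)$.

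**The increment.** For $k>K^{2\alpha}$, (8) follows from (3) and (12). Assume from now on that $k\le K^{2\alpha}$. Let $\varphi$ be the Fourier transform of $f_{j-1}^{[k]}$. Fourier inversion gives

$$D_{j,k}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{iy}}{r+iy}\big[(\varphi+\Sigma)^k-\varphi^k\big]\,dy . \tag{13}$$

The integral converges absolutely, because the bracket is at most $Ck|\Sigma|$.

Let $I_m=[y_m-\pi/h,\,y_m+\pi/h)$. Define $u=0$ on $I_0$, and $u(y)=\hat\rho_m\psi(y-y_m)$ on $I_m$ for $m\ne0$. Both the supremum and the $L^1$ norm of $\Sigma-u$ are $O_A(K^{-A})$. Since $|\varphi+\Sigma|\le1+k^{-2}$, we may replace $\Sigma$ by $u$ in (13) at cost $O_A(K^{-A})$. The window $I_0$ then contributes nothing.

Next we bound $\varphi$ on the other windows. Split the Fourier integral of $f^{[k]}$ at $x=1/|y|$. Bound the first part by its mass, and integrate the second by parts. Also integrate by parts once in the transform of the smooth function $(f_{j-1}-f)^{[k]}$, using the Leibniz bound above. With $\gamma_0=\min(\gamma,1)/2$, this gives

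$$|\varphi(y)|\le CK^\kappa h^{\gamma_0}\qquad(|y|\ge\pi/h).$$

For large $H$, it follows that outside $I_0$,

$$|\varphi|+|u|\le(1-q)(1+CK^{-4})(1+k^{-2}).$$

Put $E_k=(1-q)^ke^{CkK^{-4}}$. The binomial theorem gives

$$|(\varphi+u)^k-\varphi^k-u^k|\le Ck^2E_k\,|\varphi|\,|u| .$$

We also have $\|u\|_1\le CK^\kappa$, and $|r+iy|^{-1}\le h$ outside $I_0$. Replacing the bracket by $u^k$ therefore costs at most $CK^\kappa h^{1+\gamma_0}E_k$.

On $I_m$,

$$\Big|\frac1{r+iy}-\frac1{iy_m}\Big|\le Ch^2(r+|y-y_m|),\qquad |u|^k\le CE_k|u| .$$

So replacing $(r+iy)^{-1}$ by $(iy_m)^{-1}$ costs at most $CK^\kappa h^2E_k$. Extending each integral from $I_m$ to $\mathbb R$ costs $O_A(K^{-A})$ in total.

Since $e^{iy_m}=(-1)^m$ and $\hat\rho_m=(1-q)\hat v_m$, what remains is

$$\sum_{m\ne0}\frac{(-1)^m\hat\rho_m^{\,k}}{iy_m}\cdot\frac1{2\pi}\int e^{iy}\psi(y)^k\,dy=h(1-q)^k\beta_k(v)\,W_{j,k}. \tag{14}$$

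Choose $H$ so large that $K^\kappa h^{\gamma_0}\le K^{-10}$. For $k\le K$ we have $E_k\le C(1-q)^k$, which proves (7).

For $k>K$, the main term (14) and the errors involving $E_k$ are at most $CK^\kappa hE_k$. Moreover $E_k\le C(1-q)^Ke^{-q(k-K)/2}$. With (5), this proves (8). $\square$

## Appendix C: Proof of Lemma 3

If $k$ positive numbers sum to $1$, one of them is at least $1/k$. By (6),

$$W_{j,k}\le Ck\sup_{1/k\le x\le1}g_j^{[k]}(x)\le C(kK_{j-1})^\kappa .$$

Now let $k\in\mathcal I_j$. By (8), each stage $i<j$ changes $P_k$ by $O(k^{-2})$, and there are at most $\log k$ such stages. Thus (2) gives

$$P_k(f_{j-1})\ge ck^{-1/2}. \tag{15}$$

For $k\ge2$, write $P_k(f_{j-1})=\big(G*(f_{j-1}^{[k]})^{*(k-1)}\big)(1)$, where

$$G(u)=\frac{e^{-r_ku}}{L(r_k)}\int_0^uf_{j-1}\le C(ku)^\gamma e^{-r_ku}\qquad(0<u\le1).$$

We have $(ka_j)^\gamma\le k^{-3}$ and $kb_j\ge c\sqrt k$. Hence $G\le Ck^{-3}$ on $(0,1]\setminus[2a_j,b_j]$. For the same reasons,

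$$\|(f_{j-1}-g_j)^{[k]}\|_1\le Ck^{-3}.$$

On $[2a_j,b_j]$ we have $g_j(u)\ge cK_{j-1}^{-2}u^{\gamma-1}$. Therefore $G\le CK_{j-1}^2\,g_j^{[k]}+Ck^{-3}$ throughout $(0,1]$. Replacing the other $k-1$ factors by $g_j^{[k]}$ gives

$$P_k(f_{j-1})\le CK_{j-1}^2W_{j,k}+Ck^{-2}.$$

With (15), this proves the lower bound for all $k$ above a constant independent of $K_1$.

The finitely many remaining indices belong to $\mathcal I_1$. For each of them $1/k<b_1$, so for large $K_1$ we have $g_1=f>0$ on a fixed neighborhood of $1/k$. Hence $W_{1,k}\ge c$. $\square$
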